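# Lattice-Based Graded Logic: Exact Meets and Universal Postulates

Claude

*Autonomous unpublished manuscript*

## Abstract

An expert who grades beliefs symbolically usually also accepts postulates about them, such as introspection. We extend the completeness theorem of Chatalic and Froidevaux to such postulates, while reading meets of grades as true intersections of accessibility relations. It suffices to allow their glb rule inside existential contexts. The resulting system is strongly complete for every distributive lattice with a top grade and every canonical set of postulates with universal first-order frame conditions. For positive introspection at all grades of a finite lattice, we determine when the rule is needed. If each join-irreducible grade is incomparable with at most one other, the rule can be dropped. Otherwise no finite set of axioms can replace it.

## 1. INTRODUCTION

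When information comes from several experts, their degrees of certainty can seldom be placed on one scale. The graded logic of [Chatalic & Froidevaux 1992] therefore takes its grades in a distributive lattice, and writes $[\alpha]A$ for "$A$ is certain at least to degree $\alpha$". Each grade has an accessibility relation $R_\alpha$. The main theorem of that paper gives a sound and complete axiomatization.

This theorem has two limitations. First, $R_{\alpha\vee\beta}$ is the union of $R_\alpha$ and $R_\beta$, but $R_{\alpha\wedge\beta}$ is only their greatest lower bound among the relations that have a grade. Thus the relations of the initial grades do not determine the others. We call an interpretation *exact* when meets are intersections. Secondly, the only postulate is that full certainty is consistent. An expert may also be reliable, introspective, or informed about a colleague's beliefs.

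Each limitation is easy to lift alone, by unravelling in the first case and by canonicity in the second. The difficulty is to lift both. Canonical models are generally not exact, and unravelling destroys frame conditions. The usual repair is to close the unravelled relations, for instance under transitivity [Fagin & al. 1992]. This requires a least way of satisfying the conditions, and in a lattice of grades there may be none. Transitivity of $R_{\alpha\vee\beta}$ says that an $\alpha$-step followed by a $\beta$-step is an $\alpha$-step *or* a $\beta$-step.

We prove the following results, without adding nominals or new modal operators.

- One finitary rule, a contextual form of the original glb rule, gives strong completeness for exact interpretations under **every canonical set of postulates whose frame conditions are universal** (theorem 2). Disjunctions and equality may occur in the conditions, and postulates without atoms may be added. The theorem does not extend to all Sahlqvist postulates.
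- For a finite lattice with $[\alpha]A\to[\alpha][\alpha]A$ at every grade, the original semantics needs no new rule and has the finite model property (theorem 3).
- Under the same assumptions, the exact semantics obeys a **dichotomy**. Either no new rule or axiom is needed, or the logic is not finitely axiomatizable. A simple condition on the lattice separates the two cases (theorem 4).

Section 2 describes the language and the axiom system. Section 3 gives the semantics and the general completeness theorem. Section 4 treats introspection, and section 5 compares these results with earlier work.

## 2. THE LANGUAGE

### 2.1 THE GRADES

Throughout, $(\Gamma,\wedge,\vee,\le)$ is a distributive lattice with a greatest element $\top$. It may be infinite, except in section 4. Chatalic and Froidevaux consider the distributive lattice freely generated by a finite ordered set $\Gamma_0$ with greatest element $\top$.

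A grade $j$ is **prime** if $j\le\alpha\vee\beta$ implies $j\le\alpha$ or $j\le\beta$. When $\Gamma$ is finite, the primes are the join-irreducible grades together with the least grade, and every grade is the join of the primes below it.

**DEFINITION:** A finite $\Gamma$ is **narrow** if every prime is incomparable with at most one other prime.

**Example 1:** The lattice generated by $\Gamma_0$ is narrow iff every generator is incomparable with at most one other generator. The condition is necessary because generators are prime and retain their order. Conversely, every prime is a meet of generators. Under the condition, such a meet is a generator or the meet of an incomparable pair, and a meet of the latter kind is comparable with all meets of generators.

### 2.2 GRADED FORMULAS AND CONTEXTS

Formulas are built from an infinite set of atoms and the constants *true* and *false*, using the boolean connectives and the operators $[\alpha]$ for $\alpha\in\Gamma$. We write $\langle\alpha\rangle$ for $\neg[\alpha]\neg$.

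**DEFINITION:** A **context** $C(X,Y)$ is an expression built from formulas and two holes $X,Y$ by conjunctions and operators $\langle\alpha\rangle$, in which each hole occurs exactly once.

Thus $\langle\alpha\rangle(A\wedge\langle\beta\rangle X\wedge\langle\gamma\rangle Y)$ is a context for every formula $A$.

### 2.3 AXIOM SYSTEM

A *normal logic* contains the classical tautologies and the axiom K for each $[\alpha]$. It is closed under modus ponens, necessitation and substitution. Given a set $\Lambda$ of formulas, called **postulates**, let $\Sigma_\Gamma(\Lambda)$ be the least normal logic containing $\Lambda$ and the following schemes.

**Axiom schemes:**

(D) $\neg[\top]\mathit{false}$

(A1) $[\alpha]A\wedge[\beta]A\to[\alpha\vee\beta]A$

(M) $[\alpha]A\to[\beta]A$, for $\beta\le\alpha$

In the original system, (M) follows from its theorem 1 and its generalization rule. So that system derives every theorem of $\Sigma_\Gamma(\emptyset)$ in its language.

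Let $\Sigma^c_\Gamma(\Lambda)$ be the least normal logic containing $\Sigma_\Gamma(\Lambda)$ and closed under the following rule.

**Inference rule (contextual glb rule):**

$$\frac{\vdash\neg C([\beta]p,\neg p)\qquad\vdash\neg C([\gamma]p,\neg p)}{\vdash\neg C([\beta\wedge\gamma]p,\neg p)}$$

Here $C$ is a context and $p$ is an atom that does not occur in $C$.

In either system, $S\vdash A$ means that $B\to A$ is a theorem for some finite conjunction $B$ of members of $S$.

### 2.4 SOME DERIVATIONS

**Example 2:** Take $C(X,Y)=X\wedge\langle\alpha\rangle Y$. The rule leads from $[\beta]p\to[\alpha]p$ and $[\gamma]p\to[\alpha]p$ to $[\beta\wedge\gamma]p\to[\alpha]p$. This is the glb rule $R_2$ of Chatalic and Froidevaux.

**Example 3:** Consider the postulates

$$(\mathrm T_\alpha)\ [\alpha]p\to p,\qquad(4_\alpha)\ [\alpha]p\to[\alpha][\alpha]p,\qquad(5_\alpha)\ \langle\alpha\rangle[\alpha]p\to[\alpha]p.$$

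If one of them is assumed for $\beta$ and $\gamma$, then (M) and the rule derive it for $\delta=\beta\wedge\gamma$. The respective contexts are $X\wedge Y$, $\;X\wedge\langle\delta\rangle\langle\delta\rangle Y$ and $\langle\delta\rangle X\wedge\langle\delta\rangle Y$.

## 3. SEMANTICS

### 3.1 EXACT INTERPRETATIONS

A **frame** is a nonempty set $W$ with binary relations $(R_\alpha)_{\alpha\in\Gamma}$. An **interpretation** adds a valuation of the atoms, and truth is defined as usual. A formula is **valid** in a frame if it is true at all worlds under all valuations. A **frame for $\Lambda$** validates every member of $\Lambda$.

**DEFINITIONS:**

- A frame is **weak** if $R_\top$ is serial and $R_{\alpha\vee\beta}=R_\alpha\cup R_\beta$ for all $\alpha,\beta$.
- A weak frame is a **$\Gamma$-frame** if $R_{\alpha\wedge\beta}$ is always the greatest member of $\{R_\gamma:\gamma\in\Gamma\}$ contained in $R_\alpha\cap R_\beta$. This is the original semantics.
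- A weak frame is **exact** if $R_{\alpha\wedge\beta}=R_\alpha\cap R_\beta$ for all $\alpha,\beta$.

Weak frames are precisely the frames for (D), (A1) and (M). Exact frames are $\Gamma$-frames.

We use three standard results [Blackburn & al. 2001].

- A consistent normal logic $L$ has a *canonical interpretation*, whose frame we denote by $F_L$. Its worlds are the maximal $L$-consistent sets, and each world satisfies exactly its members.
- A set of formulas is *canonical* if it is valid in $F_L$ whenever $L$ contains it. Sahlqvist formulas are canonical. They include the negation of any formula built from *true*, atoms, negated atoms and formulas $[\alpha]p$ by conjunctions and diamonds.
- A *bounded morphism* $f:G\to F$ preserves the relations, and every $\alpha$-successor of $f(x)$ is the image of an $\alpha$-successor of $x$. If a valuation on $F$ is pulled back to $G$, then $x$ and $f(x)$ satisfy the same formulas.

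**THEOREM 1 (Soundness):** *For any $\Lambda$, every theorem of $\Sigma^c_\Gamma(\Lambda)$ is valid in every exact frame for $\Lambda$.*

PROOF: Only the new rule needs attention. Suppose that $C([\beta\wedge\gamma]p,\neg p)$ is true at a world $w$ of an exact frame. Choose witnesses for the diamonds above the holes. They lead to a world $u$ satisfying $[\beta\wedge\gamma]p$ and a world $v$ satisfying $\neg p$. Hence $(u,v)\notin R_\beta\cap R_\gamma$, say $(u,v)\notin R_\beta$.

Change the valuation so that $p$ is false at $v$ only. Since $p$ does not occur in $C$, the same witnesses make $C([\beta]p,\neg p)$ true at $w$. So one premise is not valid in the frame. ∎

### 3.2 UNIVERSAL POSTULATES AND CLAUSES

**DEFINITION:** $\Lambda$ is **universal** if $\Lambda=\Lambda_0\cup\Lambda_1$, where

- the formulas of $\Lambda_0$ contain no atoms;
- $\Lambda_1$ is canonical, and its frames are the models of a set of universal first-order sentences, possibly with equality.

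For instance, $\Lambda_1$ may be any set of Sahlqvist formulas with universal correspondents. This covers reflexivity, symmetry, transitivity, euclideanity, linearity of the successors and bounds on their number, each at any chosen grades. It also covers interactions such as $[\alpha]p\to[\beta][\gamma]p$ and $\langle\alpha\rangle p\to[\beta]\langle\gamma\rangle p$. Seriality is expressed in $\Lambda_0$.

A **tree** is a rooted tree whose edges point away from the root and are labelled by grades. A **placement** of a tree in a frame maps nodes to worlds and sends each $\alpha$-edge into $R_\alpha$. A **fact** is an expression $R_\alpha(u,v)$ or $u=v$, where $u,v$ are nodes.

**DEFINITION:** A **clause** is a pair $(t,D)$, where $t$ is a finite tree and $D$ is a finite list of facts about its nodes. It **holds** in a frame if every placement of $t$ makes some fact of $D$ true.

A clause that holds continues to hold when $t$ or $D$ is enlarged.

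We translate clauses into formulas, using a separate atom $p_i$ for the $i$-th fact. If this fact is $R_\alpha(u,v)$, attach $[\alpha]p_i$ to $u$ and $\neg p_i$ to $v$. If it is $u=v$, attach $p_i$ to $u$ and $\neg p_i$ to $v$. Let $\chi_u$ be the conjunction of the formulas attached to $u$ and of $\langle\alpha\rangle\chi_{u'}$ for each $\alpha$-edge from $u$ to a child $u'$. The **clause formula** $\mathrm{cl}(t,D)$ is $\neg\chi_r$, where $r$ is the root.

**LEMMA 1:** *A clause holds in a frame iff its formula is valid there. Its formula belongs to a consistent normal logic $L$ iff the clause holds in $F_L$.*

PROOF: If $\chi_r$ is true somewhere, witnesses for its diamonds form a placement, and the attached formulas show that all facts of $D$ are false. Conversely, let a placement $h$ falsify all these facts. Make $p_i$ false only at $h(v)$, where $v$ is the second node of the $i$-th fact. Then $\chi_r$ is true at $h(r)$.

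A clause formula is a Sahlqvist formula, so it is valid in $F_L$ if it belongs to $L$. Conversely, every formula valid in $F_L$ belongs to $L$. ∎

The **unravelling** of a frame $F$ at $w$ is the tree $U$ of all finite paths $w_0\alpha_1w_1\ldots\alpha_kw_k$ with $w_0=w$ and $w_{i-1}R_{\alpha_i}w_i$. An edge extends a path by one step and carries the grade of that step. Let $f$ send each path to its last world. Let $N_0$ be the set of facts about $U$ that are false under $f$.

**LEMMA 2:** *Suppose that the class $K$ of frames for $\Lambda_1$ is defined by universal sentences. If every clause holding throughout $K$ holds in $F$, then $F\in K$.*

PROOF: Unravel $F$ at any world $w$, and regard the nodes as constants. Consider the theory consisting of the sentences defining $K$, the facts given by the edges of $U$, and the negations of the facts in $N_0$.

Any finite part involves only a finite subtree $t$ and a finite $D\subseteq N_0$. The clause $(t,D)$ fails in $F$, hence in some member of $K$, which gives a model of that part. By compactness the theory has a model. Its substructure on the named elements is still in $K$.

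The negated equalities make $f$ well defined on this substructure. The other negated facts show that it preserves the relations, and the edges of $U$ make it a bounded morphism. Hence $\Lambda_1$ is true at $w$ under every valuation. ∎

### 3.3 COMPLETENESS

**THEOREM 2 (Strong completeness):** *Let $\Gamma$ be any distributive lattice with a greatest element, and let $\Lambda$ be universal. Then $S\vdash A$ in $\Sigma^c_\Gamma(\Lambda)$ iff, in every interpretation on an exact frame for $\Lambda$, each world satisfying $S$ satisfies $A$.*

PROOF: One direction is theorem 1. For the other, put $L=\Sigma^c_\Gamma(\Lambda)$. Write $D+e$ for the list $D$ followed by the fact $e$. We use only that $L$ is a normal logic containing $\Sigma_\Gamma(\Lambda)$ with the following property.

> (∗) If $L$ contains $\mathrm{cl}(t,D+R_\beta(u,v))$ and $\mathrm{cl}(t,D+R_\gamma(u,v))$, it contains $\mathrm{cl}(t,D+R_{\beta\wedge\gamma}(u,v))$.

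This is an instance of the contextual rule, where $p$ is the atom of the last fact.

It suffices to satisfy each maximal $L$-consistent set $w$ on an exact frame for $\Lambda$. Let $U,f,N_0$ come from the unravelling of $F_L$ at $w$. Subtrees of $U$ are understood to contain the root.

**1) Choosing the facts.** Call a set $N$ of facts about $U$ *avoidable* if no clause $(t,D)$, with $t$ a finite subtree and $D\subseteq N$, holds in $F_L$. The placement $f$ shows that $N_0$ is avoidable. Avoidability depends only on finite subsets, so Zorn's lemma gives a maximal avoidable $N\supseteq N_0$.

Call the facts outside $N$ *accepted*. They are true under $f$. The fact given by an edge of $U$ is accepted, since it is true in every placement of a subtree containing that edge.

By maximality, for accepted facts $e_1,\ldots,e_k$ there are a finite subtree $t$ and a finite $D\subseteq N$ such that

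$$(t,D+e_i)\text{ holds in }F_L\quad\text{for }i=1,\ldots,k.\tag{1}$$

We may enlarge $t$ to contain any given finite set of nodes.

**2) Implications are inherited.** Let $e_1,\ldots,e_k$ be accepted. Suppose that every assignment of worlds of $F_L$ to nodes which makes them true also makes one of $e'_1,\ldots,e'_m$ true. We allow $k=0$ or $m=0$. Then some $e'_j$ is accepted.

Indeed, take $t,D$ as in (1), with $t$ containing all the nodes concerned. A placement falsifying every fact of $D$ makes all the $e_i$ true, hence some $e'_j$. So $(t,D+e'_1+\cdots+e'_m)$ holds in $F_L$. Since $N$ is avoidable, the $e'_j$ cannot all be in $N$.

**3) Meets.** Suppose that $R_\beta(u,v)$ and $R_\gamma(u,v)$ are accepted, and take $t,D$ as in (1). By lemma 1 and (∗), the clause $(t,D+R_{\beta\wedge\gamma}(u,v))$ holds in $F_L$. Therefore $R_{\beta\wedge\gamma}(u,v)$ is accepted.

**4) The frame.** By step 2, the accepted equalities form an equivalence relation, and replacing nodes by equivalent ones preserves acceptance. Let $G$ be the quotient of $U$, with the accepted facts as its relations.

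The schemes (A1) and (M) are canonical, so $F_L$ satisfies $R_{\alpha\vee\beta}=R_\alpha\cup R_\beta$. By step 2 so does $G$. In particular its relations increase with the grade. Together with step 3, this gives $R_{\alpha\wedge\beta}=R_\alpha\cap R_\beta$ in $G$.

Every clause holding in $F_L$ holds in $G$. To see this, take a placement of its tree in $G$ and choose representatives in $U$. The edges become accepted facts, and step 2 applies. Since $\Lambda_1$ is canonical, $F_L$ is a frame for $\Lambda_1$. By lemma 2, so is $G$.

**5) Truth.** Accepted facts are true under $f$, and the edges of $U$ are accepted. Thus $f$ induces a bounded morphism from $G$ to $F_L$. Pull back the canonical valuation. The root then satisfies $w$, and every world satisfies (D) and $\Lambda_0$. These last formulas have no atoms, so they are valid in $G$. Hence $G$ is an exact frame for $\Lambda$. ∎

**COROLLARY 1:** *Let $\Lambda$ be universal, and let $\Delta$ be the set of clause formulas valid in all exact frames for $\Lambda$. Then $\Sigma^c_\Gamma(\Lambda)=\Sigma_\Gamma(\Lambda\cup\Delta)$. In particular, this logic is canonical.*

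PROOF: The logic $\Sigma_\Gamma(\Lambda\cup\Delta)$ is sound for these frames. If it contains the premises of (∗), the conclusion is valid in them and so belongs to $\Delta$. The proof of theorem 2 therefore applies to it. ∎

Without postulates, the usual unravelling argument shows that the rule is redundant. Suppose that $wR_\alpha w'$ in a weak frame. The grades $\beta$ for which $wR_\beta w'$ fails form an ideal omitting $\alpha$, or the empty set. Choose a prime filter containing $\alpha$ and disjoint from this ideal, or take $\Gamma$ itself in the empty case. Put the corresponding edge of the unravelling in $R_\beta$ exactly when $\beta$ is in the filter. This gives an exact frame on which $f$ is a bounded morphism.

Hence $\Sigma^c_\Gamma(\emptyset)=\Sigma_\Gamma(\emptyset)$. As exact frames are $\Gamma$-frames, the completeness theorem of Chatalic and Froidevaux follows from the case $\Lambda=\emptyset$.

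### 3.4 THE SCOPE OF THE THEOREM

**Example 4:** Let $\Gamma$ be the free boolean algebra on a set of binary relation symbols, with least element $0$. Postulate $[0]\mathit{false}$, $\mathrm T_\top$ and $5_\top$. In an exact frame, each $R_\top$-class is then an arbitrary structure for these symbols, and complementary grades denote complementary relations on it.

Put a universal sentence in conjunctive normal form, and remove negated equalities by identifying variables. Each conjunct becomes a clause whose variables are the $\top$-children of a root. Theorem 2 thus gives a strongly complete calculus for the boolean modal logic of *any* universal class of such structures.

The restriction to universal conditions cannot simply be removed.

**PROPOSITION 1:** *There are a finite $\Gamma$ and a finite set $\Lambda$ of Sahlqvist formulas such that $\Sigma^c_\Gamma(\Lambda)$ is incomplete for the exact frames for $\Lambda$.*

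PROOF: Take four incomparable generators $\alpha,\beta,\gamma,\delta$ below $\top$, and the postulates

$$[\gamma]p\to[\alpha][\beta]p,\quad[\delta]p\to[\beta][\alpha]p,\quad[\gamma\wedge\delta]\mathit{false},\quad\langle\alpha\rangle[\beta]p\to[\beta]\langle\alpha\rangle p.$$

If $xR_\alpha y$ and $xR_\beta z$, the last postulate gives $v$ with $yR_\beta v$ and $zR_\alpha v$. Then $(x,v)\in R_\gamma\cap R_\delta$. So $\neg(\langle\alpha\rangle\mathit{true}\wedge\langle\beta\rangle\mathit{true})$ is valid in the exact frames for $\Lambda$.

Now take the tree in which every node has infinitely many $\alpha$-children and infinitely many $\beta$-children. Let $R_\gamma$ be an $\alpha$-step followed by a $\beta$-step, and $R_\delta$ a $\beta$-step followed by an $\alpha$-step. These four relations are disjoint. Let $R_\top$ be their union, and extend to an exact frame.

The finite and cofinite sets are closed under all modal operators. The postulates hold under valuations in these sets. For the last one, $[\beta]p$ is false everywhere if $p$ is finite, and $\langle\alpha\rangle p$ is true everywhere if $p$ is cofinite. All rules preserve validity under such valuations, since the proof of theorem 1 uses a cofinite set. But $\langle\alpha\rangle\mathit{true}\wedge\langle\beta\rangle\mathit{true}$ is true everywhere, so its negation is not derivable. ∎

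## 4. INTROSPECTION AT EVERY GRADE

In this section $\Gamma$ is finite, and $\Lambda$ is either $\{4_\alpha:\alpha\in\Gamma\}$ or $\{4_\alpha,\mathrm T_\alpha:\alpha\in\Gamma\}$. We call the second choice the *reflexive case*. Both sets are universal. The canonical frame of $\Sigma_\Gamma(\Lambda)$ is a weak frame for $\Lambda$.

### 4.1 THE ORIGINAL SEMANTICS

**THEOREM 3:** *For every finite $\Gamma$ and either choice of $\Lambda$, the logic $\Sigma_\Gamma(\Lambda)$ is sound and complete for the finite $\Gamma$-frames for $\Lambda$. It is decidable.*

PROOF: Soundness is clear. Let $A$ be a non-theorem, and work in the canonical interpretation. Call a set *$\alpha$-closed* if it contains the $\alpha$-successors of its members. Let $\mathcal F$ be the least set of pairs such that:

- if $[\alpha]B$ is a subformula of $A$ and $Y$ is the truth set of $B\wedge[\alpha]B$, then $(\alpha,Y)\in\mathcal F$;
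- if $(\alpha,Y),(\beta,Z)\in\mathcal F$ with $\alpha,\beta$ incomparable, then $(\alpha\vee\beta,V)\in\mathcal F$, where $V$ is the largest $(\alpha\vee\beta)$-closed subset of $Y\cup Z$.

In each pair $(\alpha,Y)$, the set $Y$ is $\alpha$-closed. The second operation produces a grade strictly above both its inputs, so $\mathcal F$ is finite.

For a prime $j$, write $x\to_jy$ if $y\in Y$ whenever $(\alpha,Y)\in\mathcal F$, $j\le\alpha$ and $R_\alpha(x)\subseteq Y$. Let $R'_\alpha$ be the union of the relations $\to_j$ for $j\le\alpha$. These relations send joins to unions, and $R_\alpha\subseteq R'_\alpha$.

For transitivity, suppose that $x\to_jy\to_kz$, but neither $x\to_jz$ nor $x\to_kz$. Then there are $(\alpha,Y),(\beta,Z)\in\mathcal F$ with

$$j\le\alpha,\quad k\le\beta,\quad R_\alpha(x)\subseteq Y,\quad R_\beta(x)\subseteq Z,\quad z\notin Y\cup Z.$$

Some $(\alpha\vee\beta,V)\in\mathcal F$ satisfies $R_{\alpha\vee\beta}(x)\subseteq V\subseteq Y\cup Z$. If the grades are comparable, take the pair with the greater grade. Otherwise use the second operation, since $R_{\alpha\vee\beta}(x)$ is itself $(\alpha\vee\beta)$-closed. Now $x\to_jy$ gives $y\in V$, so $R_{\alpha\vee\beta}(y)\subseteq V$. Then $y\to_kz$ gives $z\in V$, a contradiction. Thus every $R'_\alpha$ is transitive.

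Identify worlds that agree on the subformulas of $A$ and on the conditions $x\in Y$ and $R_\alpha(x)\subseteq Y$, for $(\alpha,Y)\in\mathcal F$. The relations $R'_\alpha$ pass to the quotient, which is a finite weak frame for $\Lambda$. If $xR'_\alpha y$ and $x$ satisfies a subformula $[\alpha]B$, then $y$ satisfies $B$. Since also $R_\alpha\subseteq R'_\alpha$, induction shows that subformulas of $A$ keep their truth values. So $A$ fails in the quotient.

Finally, for each prime $j$ add two new worlds $u_j,v_j$. Put $(u_j,v_j)$ and $(v_j,v_j)$ in $R'_\alpha$ when $j\le\alpha$, and add all loops in the reflexive case. Now $R'_\alpha\subseteq R'_\beta$ iff $\alpha\le\beta$, so we have a $\Gamma$-frame. Decidability follows by enumerating proofs and finite countermodels. ∎

### 4.2 THE EXACT SEMANTICS

Exact frames obey further laws.

**Example 5:** Suppose that $x_0R_\gamma x_1R_\beta x_2R_\alpha x_3$ in an exact frame for $\Lambda$, and that neither $x_0R_\beta x_2$ nor $x_1R_\alpha x_3$ holds. Transitivity of the unions gives $x_0R_\gamma x_2$ and $x_1R_\beta x_3$. Hence $(x_0,x_3)$ lies in $R_{\gamma\vee\alpha}\cap R_{\gamma\vee\beta}=R_{\gamma\vee(\alpha\wedge\beta)}$.

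We shall see that, unless $\Gamma$ is narrow, longer versions of this argument keep producing new laws.

**THEOREM 4 (Dichotomy):** *Let $\Gamma$ be finite. Let $\Lambda$ postulate transitivity at every grade, or transitivity and reflexivity at every grade. The following are equivalent:*

- *(i) $\Gamma$ is narrow;*
- *(ii) $\Sigma_\Gamma(\Lambda)$ is strongly complete for the exact frames for $\Lambda$;*
- *(iii) the logic of these frames is finitely axiomatizable as a normal logic.*

Both constructions in the proof use a **transitive colouring**. This is a map $d$ from the pairs of a transitive relation to the primes, such that

$$d(x,z)\in\{d(x,y),d(y,z)\}\tag{2}$$

whenever the two colours on the right are defined. It induces transitive relations $R_\alpha=\{(x,y):d(x,y)\le\alpha\}$. They send meets to intersections and, by primality, joins to unions. These properties persist if all loops are added to every relation, as we do in the reflexive case.

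PROOF: Since $\Gamma$ is finite, (ii) implies (iii).

**1) (i) implies (ii).** Call *level* a set consisting of a prime and the primes incomparable with it. By narrowness, levels have at most two elements and partition the primes. A prime outside a two-element level is above both its members or below both. So the levels are linearly ordered, and all members of a lower level lie below all members of a higher one.

Unravel the canonical frame of $\Sigma_\Gamma(\Lambda)$ at any world, keeping only paths whose labels are prime. For $x$ a proper ancestor of $z$, we define $d(x,z)$ by induction on their distance. We require (2) and the following conditions:

- (a) $f(x)R_{d(x,z)}f(z)$;
- (b) $d(x,z)$ belongs to the highest level $\ell$ that contains a label on the path from $x$ to $z$.

An edge keeps its label. Consider a longer path. If $\ell=\{a\}$, put $d(x,z)=a$. Then (a) follows from transitivity of $R_a$, and (2) follows from (b) for the shorter paths.

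Suppose that $\ell=\{a,b\}$. Say that an intermediate node $y$ *excludes* $b$ if neither $d(x,y)$ nor $d(y,z)$ is $b$. Both colours are then at most $a$, so $f(x)R_af(z)$. Exclusion of $a$ is defined symmetrically.

We claim that $a$ and $b$ cannot both be excluded. By (b), no single node excludes both. By symmetry, suppose that $y$ excludes $b$ and a later node $y'$ excludes $a$. Condition (2) for shorter paths gives two implications:

- if $d(x,y')\in\ell$, then $d(x,y')=b\ne d(x,y)$, so $d(y,y')=b$;
- if $d(y,z)\in\ell$, then $d(y,z)=a\ne d(y',z)$, so $d(y,y')=a$.

These two segments cover the path, so by (b) at least one hypothesis is true. Hence $d(y,y')\in\ell$. By (b) again, both hypotheses are then true. This gives $a=b$, a contradiction.

If one colour is excluded, let $d(x,z)$ be the other. If neither is, choose one satisfying (a). This is possible because all labels on the path are at most $a\vee b$, and $R_{a\vee b}=R_a\cup R_b$ is transitive. In both cases no node excludes the chosen colour, which is condition (2).

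By (a), $f$ preserves the induced relations. Every $\alpha$-step of the canonical frame is a $j$-step for some prime $j\le\alpha$, so $f$ is a bounded morphism. In particular $R_\top$ is serial. Thus every maximal consistent set is satisfied on an exact frame for $\Lambda$.

**2) (iii) implies (i).** Suppose that $\Gamma$ is not narrow. Choose a prime $b$ incomparable with two distinct primes $a,c$, named so that $a\not\le c$.

*The frames $Z_n$.* For $n\ge3$, take the worlds $0,1,\ldots,n,\omega$. Put $o(0)=c$, $o(i)=b$ for odd $i$, and $o(i)=a$ for even $i>0$.

Consider the pairs $(i,j)$ with $i<j\le n$, and all pairs $(i,\omega)$, including $(\omega,\omega)$. A pair is *short* if $j\ne\omega$ and $j-i\le2$, and *long* otherwise. A pair may have several colours:

- a short pair $(i,j)$ has only the colour $o(i)$;
- a long pair has the colours $a$ and $b$;
- a long pair $(0,j)$ with $j<n$ also has the colour $c$.

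Put a pair in $R_\alpha$ if one of its colours is at most $\alpha$. Add all loops in the reflexive case. This defines a weak frame $Z_n$.

Its relations are transitive. For consecutive pairs $(i,j),(j,k)$ we have $j\ne0$, so every colour of $(j,k)$ is $a$ or $b$. If $(i,k)$ is long, it has both these colours. If it is short, it has the same unique colour as $(i,j)$. So $Z_n$ validates $\Sigma_\Gamma(\Lambda)$.

*Claim A. Some clause holds in all exact frames for $\Lambda$ and fails in $Z_n$.*

Let $t$ be the path $0,\ldots,n$, with edge $(i,i+1)$ labelled $o(i)$. Let $D$ list all facts about its nodes that are false in $Z_n$. This clause fails in $Z_n$.

Suppose that it fails at a placement $x_0,\ldots,x_n$ in an exact frame for $\Lambda$. Then $x_iR_\alpha x_j$ implies $iR_\alpha j$ in $Z_n$. By transitivity, $(x_i,x_{i+2})\in R_{o(i)}\cup R_{o(i+1)}$. The second alternative is excluded because $o(i)\not\le o(i+1)$. Thus both $(x_i,x_{i+1})$ and $(x_i,x_{i+2})$ lie in $R_{o(i)}$.

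Put $\delta=c\vee(a\wedge b)$. We show that $x_0R_\delta x_k$ for $1\le k\le n$. For $k\le2$ this follows from $o(0)=c$. For $k\ge3$, the induction hypothesis and the routes through $x_{k-2}$ and $x_{k-1}$ give

$$(x_0,x_k)\in R_{\delta\vee a}\cap R_{\delta\vee b}=R_\delta.$$

Hence $0R_\delta n$ in $Z_n$, that is, $a\le\delta$ or $b\le\delta$. But $a$ and $b$ are prime, and neither is below $c$ or below $a\wedge b$. This contradiction proves claim A.

*Claim B. If a clause $(t,D)$ holds in all exact frames for $\Lambda$, and $t$ has height $m$ with $2m<n$, then it holds in $Z_n$.*

Let $h$ be a placement of $t$ in $Z_n$. In the reflexive case, first contract the edges whose ends have the same image. Give each remaining $\alpha$-edge a colour of its image that is at most $\alpha$. Call the edge long if its image is long. Only the root can be mapped to $0$.

For $x$ a proper ancestor of $z$, let $d(x,z)$ be the colour of the last long edge between them. If there is none, let it be $o(h(x))$. This extends the colouring of the edges. It satisfies (2), because $d(x,z)=d(y,z)$ if a long edge lies between $y$ and $z$, and $d(x,z)=d(x,y)$ otherwise.

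We make one correction. If the root $r$ is mapped to $0$ and an edge $(r,r')$ is long, redefine $d(r,z)=d(r',z)$ for all proper descendants $z$ of $r'$. Condition (2) is clear for the triples $(r,r',z)$. For the other affected triples $(r,y,z)$, it follows from the condition for $(r',y,z)$.

Now $d(x,z)$ is always a colour of $(h(x),h(z))$. For edges this holds by choice. For other pairs there are three cases.

- The path contains a long edge. Then the image pair is long and, after the correction, $d(x,z)$ is $a$ or $b$.
- It contains no long edge and $h(x)\ne0$. Then $o(h(x))$ is a colour of the image pair, whether that pair is short or long.
- It contains no long edge and $h(x)=0$. Then $d(x,z)=c$, which is allowed because $h(z)\le2m<n$.

Add a world $*$, with $d(x,*)=a$ for all $x$ including $*$. Condition (2) is preserved, and we obtain an exact frame for $\Lambda$. The natural placement of $t$ in this frame makes some fact of $D$ true. By the preceding verification, that fact is also true under $h$. This proves claim B.

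*End of the proof.* Suppose that the logic of the exact frames for $\Lambda$ is finitely axiomatizable. By theorem 2 and corollary 1, its finitely many axioms are derivable in $\Sigma_\Gamma(\Lambda\cup\Delta')$ for some finite $\Delta'\subseteq\Delta$. By claim B, $Z_n$ validates this logic for large $n$. This contradicts claim A. ∎

For narrow lattices, theorems 3 and 4 show that exact validity is decidable.

For the other lattices, the original glb and generalization rules do not restore finite axiomatizability. The two-world frames in the proof of theorem 3 are exact, and show that $[\alpha]p\to[\beta]p$ is valid only if $\beta\le\alpha$. So in a sound system these rules yield only instances of (M). This case already arises with two comparable initial grades and a third incomparable with both. It includes the example in section 2.1 of [Chatalic & Froidevaux 1992].

## 5. RELATED WORK

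Completeness for true intersection without further postulates is essentially known. The copying and unravelling methods go back to boolean modal logic [Gargov & Passy 1990] and distributed knowledge [Fagin & al. 1992]. A common treatment of several standard systems is given in [Wáng & Ågotnes 2020]. Recently, [Shi 2025] proved weak completeness for lattice terms over preorders and equivalence relations, with joins read as reflexive transitive closures of unions. These results concern particular frame conditions. Theorem 2 does not treat transitive closure, but it covers all universal sets of postulates, including disjunctive ones and interactions between grades.

Equivalence relations whose unions are again equivalence relations have been studied under the name of local agreement [Gargov 1986], [Demri 1998]. Section 4 considers the corresponding condition without symmetry. We know of no earlier classification of this case. Transitive colourings are familiar in combinatorics [Adin & al. 2023]. With two colours on a finite chain, they are the inversion sets of permutations, which suggested the first half of theorem 4. The proof of theorem 3 adapts the standard transitive filtration.

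General completeness theorems are available in richer languages, using nominals [Passy & Tinchev 1991], or converse and difference operators [Venema 1993]. In the basic language, [Hodkinson 2006] extracts a generally infinite axiomatization from the first-order theory of any elementary class. Lemma 2 is a standard compactness argument of a related kind. The contribution of theorem 2 is that one fixed rule generates all missing axioms from the given modal postulates. Proposition 1 adapts the finite and cofinite counterexample used for hybrid logic in [ten Cate & al. 2005].

Rules with a fresh atom originate in [Gabbay 1981], and general contextual forms are studied in [Goranko 1998]. The closest rule for intersection is that of [Balbiani & Vakarelov 2001], which is complete for iteration-free dynamic logic over unrestricted frames. Their models consist of theories closed under the rule, in a vocabulary with additional atoms (see the discussion in [Bruse & al. 2016]). Our proof starts from the ordinary canonical frame and applies the rule only to clause formulas, which is why it also yields corollary 1. The choice of a maximal avoidable set follows the Lindenbaum argument for multiple conclusions [Scott 1974].

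## CONCLUSION AND PERSPECTIVES

Once it may be used in context, the glb rule of graded logic captures true intersection under every universal set of postulates. For introspection at all grades of a finite lattice, the rule is redundant exactly when the lattice is narrow. In every other case it does work that no finite set of axioms can do.

Three questions remain. We have not determined whether exact validity under introspection is decidable for lattices that are not narrow. One may also seek a criterion like theorem 4 when only some grades are introspective. Finally, proposition 1 leaves open whether a comparably simple rule handles all Sahlqvist postulates.
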